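# Supervised Topic Modeling with Unknown Topics: Sharp Minimax Rates and the Cost of Anchor Words

Claude

*Autonomous unpublished manuscript*

**Summary.** We study sparse generalized linear models whose covariates are the unobserved log topic proportions of $n$ documents of length $N$. With $K$ topics, sparsity $s$, dispersion $\varphi$ and $\|\beta\|^2\le B$, Wu, Zhang and Cai reported the rate $s\log K\,(\varphi+BK/N)/n$, optimal up to a logarithmic factor. We show that the minimax rate also depends on the frequency $h$ of the unknown anchor words. A polynomial-time estimator has risk at most of order
$$\frac{\varphi s\log(eK/s)}{n}+\frac{Bs\log\{e/(sh)\}}{hNn}.$$
A lower bound matches this up to a constant whenever $s\le K^{1-\delta}$, and also for every $s$ when $h\asymp1/K$. For $h\asymp 1/K$ this closes the earlier logarithmic gap. For anchor words of typical frequency in a vocabulary of size $p$, it raises the second term of the earlier lower bound by a factor of at least order $p/K$. The reported rate is therefore unattainable for short documents.

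*Keywords:* Supervised topic modeling, anchor words, errors in variables, sparsity, minimax optimality

## 1. Introduction

Topic models such as probabilistic latent semantic indexing (pLSI; Hofmann, 1999) reduce a document to a short vector of topic proportions. When documents carry ratings or labels, supervised topic models relate the responses to these proportions (Blei and McAuliffe, 2007).

Two errors then enter the regression. A document reveals its proportions through finitely many words, and the topics themselves must be learned from the corpus. Wu, Zhang and Cai, henceforth WZC, began the minimax theory of this problem with a rate that accounts for the first error. This paper determines the cost of the second.

### 1.1. Problem Formulation

Let $A\in\mathbb R^{p\times K}$ and $W=(w_1,\dots,w_n)\in\mathbb R^{K\times n}$ be unknown matrices whose columns are probability vectors. Document $i$ consists of $N$ independent words with distribution $Aw_i$. The responses are independent of each other and of the words. They follow the log-contrast generalized linear model (GLM) of WZC: with respect to a base measure, $y_i$ has density
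$$\exp\Big\{\frac{y\eta_i-\psi(\eta_i)}{\varphi}\Big\},\qquad \eta_i=\beta^\top\log w_i,\qquad \mathbf 1^\top\beta=0. \tag{1}$$
The dispersion $\varphi$ is their $c(\sigma_\epsilon)$. We write $\mu=\psi'$.

Put $\bar w=n^{-1}\sum_iw_i$. Word $j$ has frequency $f_j=(A\bar w)_j$, and a fraction $\pi_{jk}=A_{jk}\bar w_k/f_j$ of its occurrences comes from topic $k$. It is an *anchor word* of topic $k$ if $\pi_{jk}=1$, and it *names* topic $k$ if $\pi_{jk}>1/2$.

Topics have no intrinsic order, so a procedure must say which topic each coefficient refers to. It returns pairs $(\hat j_k,\hat\beta_k)$, $k\le K$, and incurs the loss
$$\mathcal L=\sum_{l=1}^K\Big(\sum_{k:\ \hat j_k\text{ names }l}\hat\beta_k-\beta_l\Big)^2 .$$
When the words name $K$ different topics, this is the usual squared error after aligning the labels.

### 1.2. Methods, Main Results, and Our Contribution

For topic proportions of order $1/K$ and word probabilities of order $1/p$, Theorem 3.1 of WZC bounds the risk by a multiple of
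$$\frac{s\log K}{n}\Big(\varphi+\frac{BK}{N}\Big), \tag{2}$$
assuming a normal approximation for the estimate of $W$. Their Theorem 3.2 is a lower bound with $\log(K/s)$ in place of $\log K$.

Suppose that each topic has an anchor word of frequency at least $h$, so that $h\le1/K$. Our rate is
$$\frac{\varphi s\log(eK/s)}{n}+\frac{Bs\log\{e/(sh)\}}{hNn}. \tag{3}$$
It improves on those theorems in three ways.

First, it gives the correct dependence on the vocabulary. For $h\asymp1/p$ and $s\le K^{1-\delta}$, the minimax risk is of order
$$\frac{\varphi s\log K}{n}+\frac{Bs\,p\log p}{Nn}. \tag{4}$$
The rate for observed covariates is thus attainable if and only if $N\gtrsim(B/\varphi)\,p\log p/\log K$. We show that the obstruction is present in the parameter space of WZC itself.

Second, when $h\asymp1/K$, (3) replaces $\log K$ in (2) by the optimal $\log(eK/s)$.

Third, the upper bound assumes no property of a preliminary estimator, and no separation between anchor words and other words. It allows $N$ to exceed $K$ by only a polylogarithmic factor, whereas Lemma 3.1 of WZC assumes $K^2\ll N\log n$.

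The estimator selects nearly pure words and uses them to calibrate a linear map from word counts to topic proportions. The calibration error then acts like additional response noise, so its cost scales with $s$ rather than $K$. The lower bound uses models with different $\beta$ and exactly the same response distribution.

Throughout, all topic proportions are of order $1/K$. WZC also allow exact zeros in $W$, which we do not treat.

### 1.3. Related Work

Shi et al. (2022) obtained a rate of the form (2) for linear responses when $A$ is the identity, so that no topics are learned. Battaglia et al. (2024) quantify the bias from regressing on estimated topic proportions. Wang and Zhu (2014) and Jiang (2026) give moment methods for Dirichlet proportions and responses linear in $w_i$. For estimation of $A$, see Ke and Wang (2017), Bing et al. (2020) and Ke and Wang (2024); we use the frequency normalization of the first of these. The closest analogue of our second term is due to Bing et al. (2022). In linear factor regression, their minimax rate depends on the number of pure variables.

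Several of our tools are known. Successive projection was analysed by Gillis and Vavasis (2014), and Arora et al. (2013) also make a second pass over the anchor words. Using split measurements as instruments is classical; see Canen and Enamorado (2026) for text data. Taylor debiasing with independent subsamples follows Nemirovski (2000) and Koltchinskii and Li (2023). Hard thresholding at an enlarged sparsity level follows Jain et al. (2014). Holding the response distribution fixed in a lower bound is an idea used by Shi et al. (2022), and our mixture calculation is Ingster's method (Ingster and Suslina, 2003).

### 1.4. Organization

Section 2 constructs the estimator, Section 3 states the bounds, and Section 4 discusses what remains open. All proofs are in the Supplement at the end of the paper.

### 1.5. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|z\|_n=\|z\|/\sqrt n$. The norm of the $s$ largest entries of $z$ in absolute value is $\|z\|_{(s)}$. The $i$th row of a matrix $F$, as a column vector, is $F_i$. Logarithms act entrywise. Set
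$$D^*=(AW)^\top,\quad X=(\log W)^\top,\quad H=\operatorname{diag}(f),\quad P=I-\mathbf 1\mathbf 1^\top/K,\quad \Lambda=\log(nNp).$$
Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the constant $L$ of Section 3.

## 2. Estimation

The procedure has three steps:

Step 1. Select one word per topic and calibrate a decoder.

Step 2. Form several nearly unbiased copies of the log proportions.

Step 3. Solve a corrected score equation by hard thresholding.

Let $m=\lceil\Lambda\rceil$. Randomly divide the words of every document into disjoint batches. There are six long batches of $\lfloor N/12\rfloor$ words. There are also short batches $(a,j)$, for $-1\le a\le m$ and $0\le j\le m$, of $\lfloor N/\{8(a+2)^2(j+1)^2\}\rfloor$ words. Their $n\times p$ relative frequency matrices $D^{(1)},\dots,D^{(6)}$ and $D^{(a,j)}$ are independent with mean $D^*$. If any operation below is undefined, the procedure returns zero coefficients.

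### 2.1. Anchor Words and the Decoder

Successive projection repeatedly selects the longest of a set of vectors and projects all of them onto its orthogonal complement.

**Algorithm 1** (Selection of anchor words).

1. Let $\hat f_j$ be the column means of $D^{(1)}$, and put $h_0=\min\{h/2,(Kp\Lambda)^{-1}\}$. Set $\mathcal R=\{j:\hat f_j\ge h_0\}$ and $\mathcal C=\{j:\hat f_j\ge h/2\}$.
2. Let $U$ hold the top $K$ left singular vectors of $D^{(2)}\operatorname{diag}(\hat f_j^{-1/2}1\{j\in\mathcal R\})$, scaled so that $U^\top U=nI$. Obtain $F$ by setting to zero the rows of $U$ with norm above $K\Lambda$.
3. For $j\in\mathcal R$ and $b=3,4$, compute $\theta_j^{(b)}=\sum_iD^{(b)}_{ij}F_i\big/\sum_iD_{ij}^{(b)}$.
4. Run $K$ steps of successive projection on $\{\theta^{(3)}_j:j\in\mathcal C\}$. Let $\hat\Theta$ have the selected original vectors as columns. Let $\hat\Pi$ have rows $\hat\pi_j=\hat\Theta^{-1}\theta_j^{(3)}$ for $j\in\mathcal R$, and zero rows otherwise.
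5. Let $\hat j_k$ maximize $(\hat\Theta^{-1}\theta_j^{(4)})_k$ over $\mathcal C_k=\{j\in\mathcal C:\hat\pi_{jk}\ge3/4\}$.

A selected word may be absent from most documents. We therefore look for a combination of all words with nearly the same expected count in every document. Let $J\in\mathbb R^{p\times K}$ have columns $e_{\hat j_k}/\hat f_{\hat j_k}$, and define the decoders
$$G^{(b)}=\hat\Pi\,(F^\top D^{(b)}\hat\Pi)^{-1}F^\top D^{(b)}J,\qquad b=5,6. \tag{5}$$

### 2.2. Debiased Estimators of the Log Proportions

Put $\hat V^{(a,j)}=D^{(a,j)}G$, where $G=G^{(5)}$ for $a=-1$ and $G=G^{(6)}$ for $a\ge0$. Define
$$\hat X^{(a)}_{ik}=\log\hat V^{(a,0)}_{ik}+\sum_{r=1}^m\frac{(-1)^{r-1}}r\prod_{j=1}^r\Big(\frac{\hat V_{ik}^{(a,j)}}{\hat V_{ik}^{(a,0)}}-1\Big). \tag{6}$$
Each copy estimates $X$ up to column shifts, which a working intercept will absorb. With $\bar x$ the vector of column means of $\hat X^{(-1)}$, set
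$$Z^{(a)}=[\mathbf 1,\ (\hat X^{(a)}-\mathbf 1\bar x^\top)P].$$

### 2.3. Estimation of $\beta$

The natural parameters lie in an interval $\mathcal I$ specified in Section 3. Let $[t]$ be the projection of $t$ onto the closed $1/L$-neighbourhood of $\mathcal I$. Let $\bar\mu$ equal $\mu$ on that neighbourhood and continue along the tangent lines outside it. For $\vartheta\in\mathbb R^{1+K}$, put $t_i=(Z^{(0)}\vartheta)_i$, and let $z_{ia}$ be $(Z^{(a)}\vartheta)_i-t_i$ clipped to $[-1/\Lambda,1/\Lambda]$. The corrected mean and score are
$$\hat\mu_i(\vartheta)=\bar\mu(t_i)+\sum_{r=1}^m\frac{\mu^{(r)}([t_i])}{r!}\prod_{a=1}^rz_{ia},\qquad \Psi(\vartheta)=\frac1nZ^{(-1)\top}\{\hat\mu(\vartheta)-y\}. \tag{7}$$

Let $s'=\lceil C_1s\rceil$. The map $\mathcal T$ keeps the intercept and the $s'$ other coordinates that are largest in absolute value, and sets the rest to zero. If $s+s'>K/2$, take $\mathcal T$ to be the identity. The constant $C_1$ and the step size $c_1$ depend only on $L$.

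**Algorithm 2** (Estimation of $\beta$).

1. Run Algorithm 1 and compute (5) and (6).
2. Starting at zero, repeat $\vartheta\leftarrow\mathcal T\{\vartheta-c_1\Psi(\vartheta)\}$ for $\lceil\Lambda^2\rceil$ steps.
3. Drop the intercept and project onto $\{\beta:\mathbf 1^\top\beta=0,\ \|\beta\|^2\le B\}$ to obtain $\hat\beta$. Return $(\hat j_k,\hat\beta_k)_{k\le K}$.

The running time is polynomial in $n$, $N$ and $p$.

## 3. Estimation Optimality

Fix $L\ge1$ and a closed interval $\mathcal I\supset[-1/L,1/L]$. We assume that $\psi$ is finite on, and extends holomorphically to, the open $3/L$-neighbourhood of $\mathcal I$ in $\mathbb C$. On this set we require $|\psi''|\le L$, with $\psi''\ge1/L$ at real points. For a suitable $L$, this covers linear regression with $\mathcal I=\mathbb R$, and logistic and Poisson regression with bounded $\mathcal I$. We also take $\varphi,B\le L$, which in the linear model is achieved by rescaling $y$.

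The parameter space $\mathcal P(s,B,h)$ consists of all $(\beta,A,W)$ satisfying the following conditions.

* **(C1)** $L^{-1}\le KW_{ki}\le L$ for all $k,i$, and $K^2WW^\top/n\succeq I/L$.
* **(C2)** $A^\top H^\dagger A\succeq (K/L)I$, and every topic has an anchor word of frequency at least $h$.
* **(C3)** For each unit vector $a\perp\mathbf 1$, the empirical variance of the entries of $Xa$ lies in $[1/L,L]$.
* **(C4)** $\mathbf 1^\top\beta=0$, $\|\beta\|_0\le s$, $\|\beta\|^2\le B$, and $\eta_i\in\mathcal I$ for all $i$.

Conditions (C1)–(C3) parallel the conditioning assumptions of WZC on $W$, $A$ and $\log W$. We bound the smallest eigenvalue of $WW^\top$ rather than condition numbers of its submatrices, and we centre the design. Word frequencies may be highly unequal. Write $\mathfrak M=\inf\sup_{\mathcal P(s,B,h)}\mathbb E\mathcal L$ for the minimax risk.

**Theorem 3.1.** *Let $2\le s\le K$ and $\Lambda\ge C$. Suppose that*
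$$N\ge K\Lambda^6,\qquad Nn\ge K^2(p+1/h)\Lambda^6. \tag{8}$$
*Then Algorithm 2 satisfies*
$$\sup_{\mathcal P(s,B,h)}\mathbb E\mathcal L\le C\Big[\frac{\varphi s\log(eK/s)}{n}+\frac{Bs\log\{e/(sh)\}}{hNn}\Big].$$

For $h\asymp1/p$, the second condition in (8) agrees up to logarithms with the condition $K^2p\le Nn$ in Proposition 3.2 of WZC. The logarithm in the second term has two sources. Noise in the anchor counts contributes $\log(eK/s)$. Confusion between anchors and nearly pure words contributes $\log\{e/(Kh)\}$. The next theorem addresses both.

**Theorem 3.2.** *Let $L$ exceed an absolute constant. Suppose that $K\ge64$, $6\le s\le K$, $8K\le1/h\le4p$, $n\ge K\log K$, $\Lambda\ge C$ and $hNn\ge K^2\Lambda^6$. Then*
$$\mathfrak M\ge c\min\Big\{B,\frac{\varphi s\log(eK/s)}n\Big\}+\frac{cBs}{hNn}\Big\{\log\frac{eK}s+\log\Big(1+\frac1{sKh}\Big)\Big\}.$$

**Corollary 3.3.** *Assume the conditions of both theorems and $B\ge\varphi s\log(eK/s)/n$. Fix $\delta\in(0,1)$, and suppose that one of the following holds:*
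$$s\le K^{1-\delta},\qquad Kh\ge\delta,\qquad s^2\le h^{-(1-\delta)}.$$
*Then $\mathfrak M$ has the exact order (3), with constants depending only on $L$ and $\delta$.*

The dependence on the vocabulary is not a product of our parameter space or our labelling convention. Let $\mathcal B$ be the space $\mathcal B_{K,p,n}(s,B)$ of WZC, with $A$ and $W$ column-stochastic and the Gram matrix of $X$ normalized by $n$, restricted to $W_{ki}\asymp1/K$ and $D^*_{ij}\asymp1/p$. This is the setting of (2).

**Corollary 3.4.** *Let $p$ be a multiple of $K$, and assume the conditions of Theorem 3.2 with $h=1/(4p)$. Then, with the minimum taken over permutations $\tau$,*
$$\inf_{\hat\beta}\sup_{\mathcal B}\ \mathbb E\min_\tau\sum_k(\hat\beta_k-\beta_{\tau(k)})^2\ \ge\ \frac{cBsp}{Nn}\log\Big(1+\frac p{sK}\Big).$$

For example, fix $K,s,B,\varphi$ and let $n=p^2$ and $N\asymp\sqrt p$. Then (2) is of order $1/n$, while every estimator has worst-case risk at least of order $\sqrt p\log p/n$. In this regime the normal approximation assumed by WZC either fails or does not imply their bound.

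## 4. Discussion

In the worst case, the covariate error is governed by $hNn$, the expected number of occurrences of an anchor word in the corpus. This also limits inference. In the example above, the two hypotheses of Section S.5.1 differ in one coefficient by much more than $n^{-1/2}$. Intervals of length $O(n^{-1/2})$ therefore cannot have uniform 95% coverage.

Several questions remain. Outside the three regimes of Corollary 3.3, our bounds can differ by a logarithmic factor. The estimator takes $K,s,B,h,L$ and $\mathcal I$ as inputs, and its batch sizes were chosen for the proofs rather than for practice. Finally, the least favourable designs have at most $2K$ distinct documents. For richer designs the responses may help to locate the topics, and faster rates may be possible.

## Supplement: Proofs

### S.1. Preliminaries

Sections S.1–S.4 assume the conditions of Theorem 3.1. "With high probability" (w.h.p.) means with probability at least $1-e^{-C'\Lambda}$, where $C'$ is large enough for our union bounds over $e^{O(\Lambda)}$ events. Each batch is analysed conditionally on the earlier ones, on the events already established. Expectations of errors are restricted to these events until the last step.

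We use two forms of Bernstein's inequality. Let the $Y_i$ be independent and centred.

* If $|Y_i|\le b$ and $\sum\mathbb EY_i^2\le v$, then $\|\sum Y_i\|_{L_q}\lesssim\sqrt{vq}+bq$ for $q\ge2$. For $n$ summands, the same holds with $v=nb^2$ if instead $\|Y_i\|_{L_r}\le br$ for all $r\ge2$.
* For matrices of dimensions at most $e^\Lambda$ with $\|Y_i\|\le b$, w.h.p. $\|\sum Y_i\|\lesssim\sqrt{v\Lambda}+b\Lambda$. Here $v$ bounds the norms of $\sum\mathbb EY_iY_i^\top$ and $\sum\mathbb EY_i^\top Y_i$ (Tropp, 2012, Theorem 1.6).

Let $V_{ik}=W_{ki}/\bar w_k$, and let $\Pi$ have rows $\pi_j$, with zero rows where $f_j=0$. By (C1) and (C2),
$$D^*=V\Pi^\top H,\quad V_{ik}\asymp1,\quad D^*_{ij}\asymp f_j,\quad\|Va\|_n\gtrsim\|a\|,\quad cI\preceq K\Pi^\top H\Pi\preceq CI. \tag{9}$$
The last upper bound uses $\sum_jf_j(\pi_j^\top a)^2\le\sum_k\bar w_ka_k^2$. Also $K\le\min(n,p,1/h)$, and (8) gives
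$$\rho^2:=\frac{K\Lambda}{hNn}\le\frac1{K\Lambda^5},\qquad h_0Nn\ge K\Lambda^5. \tag{10}$$

**Lemma S.1.** *Let $D$ be a long batch. Fix $E\in\mathbb R^{n\times d_1}$ with $\|E\|\lesssim\sqrt n$ and row norms at most $b_1$. Fix $\Omega\in\mathbb R^{p\times d_2}$ with $\Omega^\top H\Omega\preceq\nu I$ and row norms at most $b_2$. Put $\Xi=E^\top(D-D^*)\Omega/n$. Then w.h.p.*
$$\|\Xi\|\lesssim\sqrt{\frac{\nu(d_1+d_2)\Lambda}{Nn}}+\frac{b_1b_2\Lambda}{Nn}.$$
*For every fixed matrix $\Gamma$ and $q\ge2$,*
$$\|\langle\Gamma,\Xi\rangle\|_{L_q}\lesssim\|\Gamma\|_F\Big(\sqrt{\frac{\nu q}{Nn}}+\frac{b_1b_2q}{Nn}\Big).$$

*Proof.* With $N'=\lfloor N/12\rfloor$, the matrix $\Xi$ is the centred sum of $E_i\Omega_\omega^\top/(N'n)$ over all words $\omega$ of all documents $i$ in the batch. By (9), $\mathbb E\,\Omega_\omega\Omega_\omega^\top\preceq C\nu I$. The two matrix variances are therefore $O(\nu d_2/(Nn))$ and $O(\nu d_1/(Nn))$. The variance of $\langle\Gamma,\Xi\rangle$ is at most $C\nu\|E\Gamma\|_F^2/(Nn^2)$. Apply Bernstein's inequality. ∎

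**Lemma S.2.** *Suppose that $|c_r|\le\kappa^r$ for $r\ge1$, and that $|z|,|z_1|,\dots,|z_m|\le1/(4\kappa)$. Then*
$$\sum_{r=1}^mc_rz_1\cdots z_r=\sum_{r\ge1}c_rz^r+\sum_{j=1}^m\gamma_j(z_j-z)+O(\kappa|z|4^{-m}),$$
*where $\gamma_j=z_1\cdots z_{j-1}\sum_{r=j}^mc_rz^{r-j}$ satisfies $|\gamma_j|\le6\kappa4^{-j}$.*

*Proof.* Use $z_1\cdots z_r-z^r=\sum_{j\le r}z_1\cdots z_{j-1}(z_j-z)z^{r-j}$, and sum the geometric series. ∎

We also use Theorem 3 of Gillis and Vavasis (2014), in the following form. Let $\Theta$ have $K$ columns, smallest singular value $\sigma>0$, and column norms at most $\kappa\sigma$. Take finitely many convex combinations of its columns, including the columns themselves, and perturb each by at most $\epsilon\le\sigma/(C_0\kappa^2\sqrt K)$, where $C_0$ is an absolute constant. Then, up to order, successive projection selects points within $C_0\kappa^2\epsilon$ of the $K$ columns.

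### S.2. Analysis of Algorithm 1

**Lemma S.3.** *After relabelling the topics, the following hold w.h.p.*

(a) *The matrix $\Theta=F^\top V/n$ satisfies $\|\Theta a\|\ge\|Va\|_n/2$ for all $a$.*

(b) *We have $\max_j\|\hat\pi_j\|\le2$ and $\|H^{1/2}(\hat\Pi-\Pi)\|_F^2\lesssim1/(K\Lambda)$. On $\mathcal C$, $\hat f_j/f_j=1+O(\rho)$.*

(c) *The impurities $d_k=1-\pi_{\hat j_kk}$ satisfy $d_k\lesssim\rho$, so that $\hat j_k$ names topic $k$. Moreover, $\mathbb Ed_k^2\lesssim\log\{e/(Kh)\}/(hNn)$.*

*Proof.* W.h.p. the $j$th column mean of each long batch is within $C\sqrt{f_j\Lambda/(Nn)}+C\Lambda/(Nn)$ of $f_j$. By (10), these means are within a factor two of $f_j$ on $\mathcal R$, while $f_j\le2h_0$ off $\mathcal R$. Likewise, $\mathcal C$ contains the anchors $j_1,\dots,j_K$ provided by (C2), and $\hat f_j/f_j=1+O(\rho)$ on $\mathcal C$.

(a) Let $\Omega=\sqrt K\operatorname{diag}(\hat f_j^{-1/2}1\{j\in\mathcal R\})$, $Y=D^{(2)}\Omega/\sqrt n$ and $Y^*=D^*\Omega/\sqrt n$. We have
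$$K\sum_{j\in\mathcal R}\frac{f_j^2}{\hat f_j}\pi_j\pi_j^\top\succeq\tfrac12\big(K\Pi^\top H\Pi-2Kph_0I\big)\succeq cI.$$
Thus $Y^*$ has the same column space as $V$, and its $K$th singular value is at least $c$. Lemma S.1 with $E=\sqrt nI$, $\nu\lesssim K$ and $b_2=\sqrt{K/h_0}$ gives $\|Y-Y^*\|\lesssim\Lambda^{-2}$. By Weyl's inequality,
$$\|(I-UU^\top/n)Y^*\|\le2\|Y-Y^*\|.$$
It follows that $\|U^\top Va/n\|\ge\frac34\|Va\|_n$.

Since $\|U\|_F^2=nK$, at most $n/(K\Lambda^2)$ rows are set to zero. Each entry of $Va$ is $O(\sqrt K\|a\|)$, so $\|(U-F)^\top Va/n\|\lesssim\|a\|/\Lambda$. Together with (9), this proves (a).

(b) Put $\theta_j=\Theta\pi_j$. Then $\|\theta_j\|\lesssim1$ and $\sum_iD^*_{ij}(F_i-\theta_j)=0$. For $j\in\mathcal R$, the error $\theta^{(b)}_j-\theta_j$ is therefore a scalar in $[1/2,2]$ times
$$T_j^{(b)}=\frac1{nf_j}\sum_i(D_{ij}^{(b)}-D_{ij}^*)(F_i-\theta_j).$$
Apply Lemma S.1 with $\Omega=e_j/f_j$, $\nu=b_2=1/f_j$ and $b_1\lesssim K\Lambda$. By (10), it gives $\|T_j^{(b)}\|^2\lesssim K\Lambda/(f_jNn)$. On $\mathcal C$ this is $O(\rho^2)$.

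The columns of $\Theta$ have bounded norm, $\|\Theta^{-1}\|\lesssim1$, and $\sqrt K\rho\le\Lambda^{-5/2}$. The Gillis–Vavasis theorem shows that, after relabelling, each column of $\hat\Theta-\Theta$ has norm $O(\rho)$. Hence $\|\hat\Theta^{-1}\|\lesssim1$, and on $\mathcal R$,
$$\|\hat\pi_j-\pi_j\|^2\lesssim K\Lambda/(f_jNn)+\rho^2\lesssim\Lambda^{-4}.$$
Summing over all words,
$$\sum_jf_j\|\hat\pi_j-\pi_j\|^2\lesssim\frac{pK\Lambda}{Nn}+\rho^2+ph_0\lesssim\frac1{K\Lambda}.$$

(c) The set $\mathcal C_k$ contains $j_k$. Its members have $\pi_{jk}\ge2/3$ and $f_j\ge h/4$. As $\sum_jf_j\pi_{jk}=\bar w_k\le L/K$, we get $|\mathcal C_k|\lesssim1/(Kh)$.

The entries of $\mathcal E=\hat\Theta^{-1}\Theta-I$ are $O(\rho)$, so
$$\{\hat\Theta^{-1}(\theta_{j_k}-\theta_j)\}_k=\sum_{l\ne k}\pi_{jl}(1+\mathcal E_{kk}-\mathcal E_{kl})\ge\tfrac12(1-\pi_{jk}).$$
The definition of $\hat j_k$ now gives $d_k\le8\max_{j\in\mathcal C_k}|(\hat\Theta^{-1}T_j^{(4)})_k|$. Given the first three batches, Lemma S.1 bounds the $L_q$ norm of each term by $C\sqrt{q/(hNn)}$ for $2\le q\le\Lambda^2$. Take $q\asymp\Lambda$ for the first claim, and $q=2\log(e|\mathcal C_k|)$ for the second. ∎

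### S.3. The Decoder and the Log Proportions

Part (c) of the next lemma is the reason that calibration behaves like response noise.

**Lemma S.4.** *Let $G=G^{(b)}$ with $b\in\{5,6\}$, and put $\tilde V=D^*G$ and $V^\circ=D^*J$. W.h.p. the following hold.*

(a) *$G^\top HG\preceq CKI$ and $\max_j\|G_j\|\lesssim K$.*

(b) *$\max_{i,k}|\tilde V_{ik}-V_{ik}|\lesssim\rho$.*

(c) *$(\log\tilde V-\log V^\circ)\beta=\ell+r$, where $\|\ell\|_\infty\lesssim\sqrt B\rho$ and $\|r\|_n\lesssim\|\beta\|_1\rho^2$. Given the first four batches, every fixed $z\in\mathbb R^n$ satisfies*
$$\|z^\top\ell/n\|_{L_q}\lesssim\|z\|_n\sqrt{Bq/(hNn)},\qquad 2\le q\le\Lambda^2.$$

*Proof.* Write $D=D^{(b)}$, $G_0=K\hat\Pi$ and $M=\Pi^\top HG_0$. By Lemma S.3(b) and (9), $G_0$ satisfies (a) and $\|M^{-1}\|\lesssim1$. The $k$th column of $\Pi^\top HJ$ is $(f_{\hat j_k}/\hat f_{\hat j_k})\pi_{\hat j_k}$, which is within $O(\rho)$ of $e_k$ in $\ell_1$. Hence $V^\circ_{ik}=V_{ik}+O(\rho)$, and $T=M^{-1}\Pi^\top HJ$ has bounded operator norm.

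Set $\Omega=J-G_0T$. By (9), $D^*\Omega=0$. The selected words are distinct and $K\le1/h$, so both $\Omega$ and $G_0$ satisfy Lemma S.1 with $\nu,b_2\lesssim1/h$. Define
$$\Xi=F^\top D\Omega/n,\qquad\Delta=F^\top(D-D^*)G_0/n.$$
Lemma S.1 and (10) give $\|\Xi\|+\|\Delta\|\lesssim\rho$ w.h.p., and
$$\|\langle\Gamma,\Xi\rangle\|_{L_q}\lesssim\|\Gamma\|_F\sqrt{q/(hNn)},\qquad2\le q\le\Lambda^2. \tag{11}$$
The matrix $\hat M=F^\top DG_0/n=\Theta M+\Delta$ has bounded inverse, and $G=G_0(T+\hat M^{-1}\Xi)$. This proves (a).

Let $\Phi=V\Theta^{-1}$. By Lemma S.3(a), $\|\Phi\|\le2\sqrt n$ and $\|\Phi_i\|\lesssim\sqrt K$. Multiplying the formula for $G$ by $D^*$ yields
$$\tilde V-V^\circ=\Phi\Xi-\Phi\Delta\hat M^{-1}\Xi .$$
By (11), w.h.p. all entries of $\Phi\Xi$ are $O(\rho)$. The last matrix has entries $O(\sqrt K\rho^2)=O(\rho)$, and its columns have $\|\cdot\|_n$ norm $O(\rho^2)$. This proves (b).

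Put $\ell_i=\sum_k\beta_k(\Phi\Xi)_{ik}/V^\circ_{ik}$. Expanding the logarithm to first order gives the bound on $r$. Each $\ell_i$ has the form $\langle\Gamma,\Xi\rangle$ with $\|\Gamma\|_F\lesssim\sqrt{KB}$, so (11) gives $\|\ell\|_\infty\lesssim\sqrt B\rho$ w.h.p. Finally, $z^\top\ell/n=\langle\Gamma,\Xi\rangle$, where the $k$th column of $\Gamma$ is
$$\frac{\beta_k}n\sum_i\frac{z_i}{V^\circ_{ik}}\Phi_i .$$
This column has norm $O(|\beta_k|\,\|z\|_n)$. Apply (11) once more. ∎

**Lemma S.5.** *Let $\delta_a=(a+2)\sqrt{K/N}$, and let $\tilde V$ correspond to the decoder used for copy $a$. W.h.p., entrywise,*
$$\hat X_i^{(a)}=\log\tilde V_i+\varepsilon_i^{(a)}+O(4^{-m}).$$
*Given the long batches, $\varepsilon_i^{(a)}$ is a centred function of the batches $(a,\cdot)$ of document $i$, and*
$$\|u^\top\varepsilon_i^{(a)}\|_{L_q}\lesssim\|u\|(\sqrt q\,\delta_a+q\delta_a^2),\qquad u\in\mathbb R^K,\ q\ge2. \tag{12}$$
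*Moreover, w.h.p. the entries of $\hat X^{(a)}$ are $O(1)$ and $\|\hat X^{(a)}-\log V\|\lesssim\sqrt n/\Lambda$.*

*Proof.* By Lemma S.4(a) and Bernstein's inequality, $\hat V_i^{(a,j)}-\tilde V_i$ satisfies (12) with $(j+1)\delta_a$ in place of $\delta_a$. By (8), $\delta_a\lesssim\Lambda^{-2}$, so w.h.p. its entries are $O(\Lambda^{-1/2})$.

Apply Lemma S.2 to (6), with $\kappa=1$ and $z=\tilde V_{ik}/\hat V^{(a,0)}_{ik}-1$. This gives the expansion with
$$\varepsilon_{ik}^{(a)}=\sum_{j=1}^m\gamma'_{jk}(\hat V_{ik}^{(a,j)}-\tilde V_{ik}).$$
Here $\gamma'_{jk}=\gamma_j/\hat V_{ik}^{(a,0)}$ depends only on the batches $(a,j')$ of document $i$ with $j'<j$, and w.h.p. $|\gamma'_{jk}|\le C4^{-j}$. Redefine $\gamma'_{jk}$ as zero whenever this bound fails. The expansion still holds w.h.p., and every summand is now centred. Conditioning and Minkowski's inequality give (12).

By (12), each $\varepsilon_i^{(a)}$ has covariance at most $C\Lambda^{-4}I$, and w.h.p. its entries are $O(\Lambda^{-3/2})$. Apply matrix Bernstein to the outer products, truncated on this event:
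$$\Big\|\sum_i\varepsilon_i^{(a)}\varepsilon_i^{(a)\top}\Big\|\lesssim n\Lambda^{-4}+K\Lambda^{-2}\lesssim n\Lambda^{-2}.$$
The remaining part of $\hat X^{(a)}-\log V$ has entries $O(\rho+4^{-m})$. Its Frobenius norm is $O(\sqrt n/\Lambda)$ by (10). ∎

### S.4. Proof of Theorem 3.1

Write $Z=Z^{(-1)}$, and let $\tilde V,\ell,r$ refer to $G^{(6)}$. The target of the iteration is $\vartheta^*=(\alpha^*,\beta)$, where
$$\alpha^*=\sum_k\beta_k\{\bar x_k+\log(K\bar w_k\hat f_{\hat j_k}/f_{\hat j_k})\}.$$
Note that $\|\vartheta^*\|\lesssim\|\beta\|_1\le\sqrt{sB}$.

*Step 1: contraction.* Let $Z^*=[\mathbf 1,X_cP]$, where $X_c$ is $X$ with its columns centred. Centring $\log V$ also gives $X_c$, so Lemma S.5 implies $\|Z^{(a)}-Z^*\|\lesssim\sqrt n/\Lambda$ for all $a$. By (C3), $\|Z^*\|\lesssim\sqrt n$.

Let $\vartheta$ be an iterate and $v=\vartheta-\vartheta^*$. The non-intercept part $v'$ of $v$ either has at most $K/2$ nonzero entries or, when $\mathcal T$ is the identity, is orthogonal to $\mathbf 1$. In both cases $\|Pv'\|^2\ge\|v'\|^2/2$. Hence $\|Z^*v\|_n\gtrsim\|v\|$ by (C3).

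By Cauchy's estimates, $t\mapsto\mu^{(r)}([t])/r!$ is bounded by $L^r$ and has Lipschitz constant at most $L^{r+1}$. The sum in (7) therefore has Lipschitz constant $O(1/\Lambda)$ in $t_i$ and $O(4^{-a})$ in $z_{ia}$. Between $\vartheta^*$ and $\vartheta$, it changes by $O(\|v\|/\Lambda)$ in $\|\cdot\|_n$. Since $1/L\le\bar\mu'\le L$,
$$v^\top\{\Psi(\vartheta)-\Psi(\vartheta^*)\}\ge L^{-1}\|Z^{(0)}v\|_n^2-C\|v\|^2/\Lambda\ge c\|v\|^2,$$
and $\|\Psi(\vartheta)-\Psi(\vartheta^*)\|\le C\|v\|$. For a small enough $c_1$, there is thus a constant $c_2>0$ such that
$$\|v-c_1\{\Psi(\vartheta)-\Psi(\vartheta^*)\}\|\le(1-2c_2)\|v\|.$$

Suppose that $\mathcal T$ keeps the coordinates $T$ of a vector $z$. Let $S$ consist of the intercept and the support of $\beta$. Then $\|z_{S\setminus T}\|^2\le(s/s')\|z_{T\setminus S}\|^2$, and so
$$\|\mathcal T(z)-\vartheta^*\|\le(1+\sqrt{s/s'})\,\|(z-\vartheta^*)_{S\cup T}\|.$$
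Choose $C_1=c_2^{-2}$. The next iterate then has error at most $(1-c_2)\|v\|+C\|\Psi(\vartheta^*)\|_{(s)}$. This also holds when $\mathcal T$ is the identity, since then $K\lesssim s$. The final projection does not increase the error, so
$$\|\hat\beta-\beta\|\lesssim\|\Psi(\vartheta^*)\|_{(s)}+\sqrt{sB}\,e^{-\Lambda}. \tag{13}$$

*Step 2: the residual at $\vartheta^*$.* Put $\tilde\eta_i=\alpha^*+\beta^\top(\log\tilde V_i-\bar x)$. We have
$$\log V^\circ_{ik}=\log V_{ik}+\log(f_{\hat j_k}/\hat f_{\hat j_k})+O(d_k).$$
Lemma S.4 and $\mathbf 1^\top\beta=0$ therefore give
$$\tilde\eta_i=\eta_i+\ell_i+r_i+O\Big(\sum_k|\beta_k|d_k\Big),\qquad|\tilde\eta_i-\eta_i|\lesssim\|\beta\|_1\rho\lesssim\Lambda^{-2}. \tag{14}$$
By Lemma S.5, for $a\ge0$,
$$(Z^{(a)}\vartheta^*)_i-\tilde\eta_i=\beta^\top\varepsilon_i^{(a)}+O(\|\beta\|_14^{-m}),$$
which w.h.p. is $O(\sqrt B\Lambda^{-3/2})$. So no clipping or projection occurs in (7) at $\vartheta^*$. Lemma S.2 with $\kappa=L$ and $z=\tilde\eta_i-t_i$ yields
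$$\hat\mu_i(\vartheta^*)=\mu(\tilde\eta_i)+\xi_i+O(\sqrt{sB}\,4^{-m}),\qquad\xi_i=\sum_{a=1}^m\gamma_{ia}\,\beta^\top\varepsilon_i^{(a)}.$$
As before, redefine $\gamma_{ia}$ as zero when $|\gamma_{ia}|>6L4^{-a}$. Given the long batches and $Z$, it depends only on the copies $a'<a$ of document $i$. The $\xi_i$ are then conditionally independent and centred, and $\|\xi_i\|_{L_q}\lesssim q\sqrt{BK/N}$ by (12).

Expanding $\mu$ in (14), we obtain
$$\hat\mu_i(\vartheta^*)-y_i=\{\mu(\eta_i)-y_i\}+\xi_i+\mu'(\eta_i)\ell_i+R_i, \tag{15}$$
where $|R_i|\lesssim\ell_i^2+|r_i|+\sum_k|\beta_k|d_k+\sqrt{sB}\,4^{-m}$. By (10), $\rho^4\le1/(hNn)$. Lemmas S.3(c) and S.4(c) then give
$$\mathbb E\|Z^\top R/n\|^2\lesssim\mathbb E\|R\|_n^2\lesssim\frac{sB\log\{e/(Kh)\}}{hNn}. \tag{16}$$

*Step 3: the stochastic terms.* Let $\zeta$ be $Z^\top/n$ applied to the first three terms of (15). The matrix $Z$ has bounded entries. It is independent of $y$, of $D^{(6)}$, and of the short batches with $a\ge0$.

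By (1), $\mathbb E\,e^{t\{y_i-\mu(\eta_i)\}}\le e^{L\varphi t^2/2}$ for $|t|\le1/(L\varphi)$. Hence $\|y_i-\mu(\eta_i)\|_{L_q}\lesssim q\sqrt\varphi$ for all $q\ge2$. Now take $q=2\log(eK/s)\lesssim\min(n,\Lambda)$. Bernstein's inequality for the first two terms and Lemma S.4(c) for the third give
$$\max_l\|\zeta_l\|_{L_q}^2\lesssim q\Big(\frac\varphi n+\frac{BK}{Nn}+\frac B{hNn}\Big).$$
By the Hölder and Jensen inequalities, and since $K\le1/h$,
$$\mathbb E\|\zeta\|_{(s)}^2\le s\Big(\frac{K+1}s\Big)^{2/q}\max_l\|\zeta_l\|^2_{L_q}\lesssim s\log\frac{eK}s\Big(\frac\varphi n+\frac B{hNn}\Big). \tag{17}$$

On the events above, $\mathcal L=\|\hat\beta-\beta\|^2$. Their complement has probability at most $e^{-2\Lambda}$, and $\mathcal L\le4KB$ always, so it contributes $O(B/(Nn))$. Combining (13), (16) and (17) proves the theorem. ∎

### S.5. Proof of Theorem 3.2

Auxiliary symbols are defined afresh in this section. We construct three families, one for each term of the bound. In the first two, the perturbation size satisfies $\epsilon^2\lesssim\Lambda/(hNn)$. Thus $K\epsilon\lesssim\Lambda^{-5/2}$ is as small as we need.

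*The design.* Let $2^d\le K<2^{d+1}$. Let $\mathbb G=\mathbb F_2^{d+1}$ have basis $o_1,\dots,o_{d+1}$, and put $\mathbb G_0=\operatorname{span}(o_1,\dots,o_d)$. Index the topics by $K$ nonzero elements of $\mathbb G$ that include $\mathbb G_0\setminus\{0\}$.

Assign types $\omega\in\mathbb G$ to the documents as evenly as possible. Since $n\ge|\mathbb G|$, their empirical distribution is within a factor two of the uniform one, whose expectation we denote by $\operatorname{ave}$. Define
$$\chi_k(\omega)=(-1)^{k\cdot\omega},\qquad u_k=1+\chi_k/2 .$$
Then $\log u_k=\text{const}+\kappa\chi_k$, with $\kappa=\frac12\log3$.

Let $k\mapsto k^*$ be the linear map that exchanges $o_1$ with $o_2$ and $o_3$ with $o_4$, and fixes the other basis vectors. Put $\bar\chi_k=\chi_k-\chi_{k^*}$ and $\mathbb X=\operatorname{span}(o_5,\dots,o_d)$. Let $s_0$ be the largest of $1,4,16,\dots$ not exceeding $\min(s/6,|\mathbb X|/4)$. Then $s_0\asymp s$.

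*Admissible models.* We specify a model by positive functions $u_k'$ on $\mathbb G$ and a nonnegative $p\times K$ matrix $Q$ with column sums $c_k$. Set $\lambda_j=\sum_kQ_{jk}u_k'$ and $\Sigma=\sum_j\lambda_j$. Then
$$A_{jk}=Q_{jk}/c_k,\qquad w_k(\omega)=c_ku_k'(\omega)/\Sigma(\omega)$$
is a topic model in which word $j$ has probability $\lambda_j/\Sigma$. Unused words have zero rows. Each used word is assigned a topic $\tau(j)$, and the assignment is fixed within a family. Call the model *admissible* if:

* $\sum_k\|u'_k-u_k\|_\infty\le0.01$;
* the matrix $\bar Q_{kl}=\sum_{j:\tau(j)=k}Q_{jl}$ satisfies $\sum_{k,l}|\bar Q_{kl}-I_{kl}|\le0.01$;
* $Q_{j\tau(j)}\ge0.9\sum_lQ_{jl}$ for every used word, and each topic has an anchor row with entry at least $4Kh$.

We check (C1)–(C3) for an admissible model. We have $0.49\le u_k'\le1.51$ and $0.48K\le\Sigma\le1.53K$. Orthogonality of the characters gives $\operatorname{ave}(\sum_ka_ku_k')^2\ge0.49^2\|a\|^2$, and (C1) follows. For $a\perp\mathbf 1$,
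$$\Big|a^\top\log w-\kappa\sum_ka_k\chi_k\Big|\le0.04\|a\|, \tag{18}$$
which proves (C3). The anchors have frequency at least $4Kh\cdot0.49/(1.53K)\ge h$. With $\tilde a_k=a_k/c_k$, the Cauchy–Schwarz inequality gives
$$a^\top A^\top H^\dagger Aa\ge\sum_k\frac{(\bar Q\tilde a)_k^2}{\sum_{j:\tau(j)=k}f_j}\gtrsim K\|a\|^2,$$
which proves (C2).

Also $\pi_{j\tau(j)}>0.7$. Each word therefore names the same topic throughout a family, and $\mathcal L$ becomes the ordinary squared error of an estimator of $\beta$.

All our coefficient vectors are supported in $\mathbb G_0$ and satisfy $\beta_{k^*}=-\beta_k$. We specify one coefficient from each nonzero pair. All our models have $c_{k^*}=c_k$ on $\mathbb G_0\setminus\{0\}$. Consequently $\mathbf 1^\top\beta=0$ and $\eta=\sum_k\beta_k\log u_k'$.

#### S.5.1. Hidden anchors

Let $M=\lfloor1/(4Kh)\rfloor$, so that $M\ge2$ and $KM\le p$. In the null model $u'=u$, and every topic has $M$ anchor rows with entry $1/M$.

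Take a subspace $\mathbb X_0\subset\mathbb X$ of size $s_0$. Its dimension is even. In coordinates on $\mathbb X_0$, put $q(x)=(-1)^{x_1x_2+x_3x_4+\cdots}$. Factoring over pairs of coordinates shows that $|\sum_{x\in\mathbb X_0}q(x)\chi_x|=\sqrt{s_0}$ everywhere. Define
$$S=\{o_3+x:q(x)=1\}\cup\{o_4+x:q(x)=-1\}.$$
Then $|S|=s_0$ and $|\sum_{k\in S}\bar\chi_k|\le2\sqrt{s_0}$.

In the alternatives, $u_k'=u_k-\epsilon u_{o_1}$ and $u'_{k^*}=u_{k^*}-\epsilon u_{o_2}$ for $k\in S$, while the other functions are unchanged. For each of these $2s_0$ topics, choose one of its $M$ words and give it intensity $u_k'/M$. Every other word keeps its null intensity. For $k\in S$, that intensity is now represented as $u_k/M=(u_k'+\epsilon u_{o_1})/M$, and similarly for $k^*$. The chosen word is thus the only anchor of its topic. Every choice $\iota$ of the words gives an admissible model.

For $k\in S$, the function $\log u_k'$ depends only on the signs $\chi_k$ and $\chi_{o_1}$. It therefore has the exact expansion
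$$\log u_k'=a_0+a_1\chi_k+a_2\chi_{o_1}+a_3\chi_{k+o_1}.$$
The coefficients do not depend on $k$, and they satisfy $a_1=\kappa+O(\epsilon)$, $a_2=-\frac23\epsilon+O(\epsilon^2)$ and $a_3=O(\epsilon)$.

Let $b^2=cB/s_0$. Give every alternative the vector $\beta'$ with $\beta'_k=b$ for $k\in S$. Give the null model the vector
$$\beta_k=ba_1/\kappa,\quad\beta_{k+o_1}=ba_3/\kappa\quad(k\in S),\qquad\beta_{o_1}=bs_0a_2/\kappa .$$
All these models have exactly the same $\eta$, and $\|\eta\|_\infty\lesssim b(\sqrt{s_0}+s_0\epsilon)\lesssim\sqrt{cB}$. Both vectors have at most $4s_0+2\le s$ nonzero entries and squared norm $O(cB)$. So (C4) holds for small $c$.

The entries of $\beta'$ lie in $\{0,\pm b\}$, and $|\beta_{o_1}|\le b/2$. Hence the squared distance from $\beta$ to every permutation of $\beta'$ is at least
$$\beta_{o_1}^2\asymp sB\epsilon^2 .$$

Only the words can distinguish the hypotheses. For a single word, the likelihood ratio of alternative $\iota$ is $(\Sigma/\Sigma')(1-\Delta_\iota)$. Here $0\le\Delta_\iota\le3\epsilon$, and $\Delta_\iota$ vanishes off the chosen words. Let $O$ be the number of words chosen by both $\iota$ and $\iota'$. The null expectation of the product of their likelihood ratios is
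$$1+(\Sigma/\Sigma')^2\operatorname{Cov}_0(\Delta_\iota,\Delta_{\iota'})\le1+C\,\mathbb E_0\Delta_\iota\Delta_{\iota'}\le1+C_2h\epsilon^2O .$$
For independent uniform choices, $O$ is binomial with parameters $2s_0$ and $1/M$. The uniform mixture of the alternatives therefore has chi-squared divergence from the null at most
$$\Big(1+\frac{e^{C_2hNn\epsilon^2}-1}M\Big)^{2s_0}-1 .$$
Choose $\epsilon$ by $C_2hNn\epsilon^2=\log\{1+M/(4s_0)\}$. The divergence is then at most $e^{1/2}-1$, so the total variation distance is at most $0.41$. Le Cam's two-point bound gives
$$\mathfrak M\gtrsim\frac{Bs}{hNn}\log\Big(1+\frac1{sKh}\Big). \tag{19}$$

#### S.5.2. Perturbed anchors

We use two results from Massart (2007). By his Lemma 4.10, since $|\mathbb X|\ge4s_0$, there is a family $\mathcal F$ of $s_0$-subsets of $\mathbb X$ with pairwise symmetric differences of size at least $s_0/2$ and
$$\log|\mathcal F|\gtrsim s_0\log(|\mathbb X|/s_0)\asymp s\log(eK/s).$$
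The second is Birgé's form of Fano's lemma. If at least two hypotheses have pairwise Kullback–Leibler divergences at most half the logarithm of their number, then every test has maximal error probability at least an absolute constant.

For $T\in\mathcal F$, put $g=\epsilon\sum_{x\in T}\bar\chi_{o_3+x}$ and $r=\frac32\operatorname{ave}(e^g)-1$. Then $\|g\|_\infty\le2s_0\epsilon$ and $\operatorname{ave}(g^2)=2s_0\epsilon^2$, so $r=\frac12+O(s_0\epsilon^2)$. Change only two of the functions:
$$u'_{o_1}=(1+r\chi_{o_1})e^g,\qquad u'_{o_2}=(1+r\chi_{o_2})e^{-g}.$$

Put $\zeta_k=2\operatorname{ave}(\chi_ku'_{o_1})$. We claim that
$$u'_{o_1}=\sum_{k\in\mathbb G_0\setminus\{0\}}\zeta_ku_k. \tag{20}$$
The nonconstant Fourier coefficients agree by definition. The constant ones agree if $2u'_{o_1}(0)=3\operatorname{ave}(u'_{o_1})$. Since $g(0)=0$ and $g$ does not depend on $\omega_1$, this is the definition of $r$.

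Every nonconstant Fourier coefficient of $e^g$ is at most $\epsilon+\operatorname{ave}(g^2)\le2\epsilon$ in absolute value. Thus $\zeta_{o_1}=1+O(\epsilon)$, $\zeta_{o_2}=0$, and all other $\zeta_k$ are $O(\epsilon)$. As $g(\omega^*)=-g(\omega)$, the function $u'_{o_2}$ has the expansion (20) with coefficients $\zeta_{k^*}$.

Give each topic other than $o_1$ and $o_2$ one anchor row with entry one. With $t=4Kh\le1/2$, give each $o\in\{o_1,o_2\}$ two words, with intensities
$$t\,u_o'\qquad\text{and}\qquad(1-t)u_o+\frac1{1000K}\sum_{k\in\mathbb G_0\setminus\{0,o_1,o_2\}}u_k .$$
The second intensity does not depend on $T$. Use (20) to express $u_o$ through $u_o'$ and the unchanged functions. This alters each coefficient by $O(\epsilon)$. Since $K\epsilon$ is small, the coefficients remain nonnegative. The model is admissible, uses $K+2\le p$ words, and has $c_{k^*}=c_k$.

Let $b^2=cB$, and set
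$$\beta_{o_1}=b/\operatorname{artanh}(r),\qquad\beta_{o_3+x}=-2\epsilon\beta_{o_1}/\kappa\quad(x\in T).$$
Then $\eta=b\bar\chi_{o_1}$ for every $T$, and (C4) holds. The coefficient vectors have pairwise squared distances at least of order $sB\epsilon^2$.

For two of these models, with intensities $\lambda$ and $\lambda'$, the divergence of a single word is at most
$$\frac{\Sigma}{\Sigma'^2}\sum_j\frac{(\lambda_j'-\lambda_j)^2}{\lambda_j}.$$
Only two words contribute, and $\operatorname{ave}(u_o'-u_o)^2\lesssim s_0\epsilon^2$. The divergence of the full data is therefore $O(hNn\,s\epsilon^2)$. Taking $\epsilon^2=c\log(eK/s)/(hNn)$, Fano's lemma gives
$$\mathfrak M\gtrsim\frac{Bs\log(eK/s)}{hNn}. \tag{21}$$

#### S.5.3. Response noise

Take $u'=u$, with one anchor row of entry one for each topic. Let $\epsilon^2=c\min\{B/s,\ \varphi\log(eK/s)/n\}$. For $T\in\mathcal F$, set $\beta_{o_3+x}=\pm\epsilon$ for $x\in T$. By Hoeffding's inequality and a union bound over $\mathbb G$, the signs can be chosen so that
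$$\|\eta\|_\infty^2\lesssim\epsilon^2s_0\log K\lesssim cK\log K/n\le c .$$
So (C4) holds for small $c$. Pairwise squared distances are at least of order $s\epsilon^2$. Pairwise divergences are at most $Ln\|\eta-\eta'\|_n^2/(2\varphi)\lesssim ns\epsilon^2/\varphi$. Fano's lemma gives $\mathfrak M\gtrsim s\epsilon^2$. Together with (19) and (21), this proves the theorem. ∎

### S.6. Proofs of the Corollaries

*Corollary 3.3.* Write $\log\{e/(sh)\}=\log(eK/s)+\log\{1/(Kh)\}$. If $Kh\ge\delta$, the last term is bounded. If $s\le K^{1-\delta}$, it is at most $\log\{1+1/(sKh)\}+\log s$, and $\log s\le\delta^{-1}\log(K/s)$. If $s^2\le h^{-(1-\delta)}$, the two logarithms in Theorem 3.2 sum to at least $\log\{e/(s^2h)\}\ge\delta\log(e/h)$. In each case the upper and lower bounds match. ∎

*Corollary 3.4.* Use the models of Section S.5.1, where now $M=p/K$. They have $W_{ki}\asymp1/K$ and $D^*_{ij}\asymp1/p$, so $A$ has bounded condition number by (9). Each row of $A$ has at most two nonzero entries. By (C1), the corresponding principal submatrices of $WW^\top$ have bounded condition number. By (18), $\|XPa\|_n\asymp\|Pa\|$ for all $a$. Hence these models belong to $\mathcal B$. Their separation was established for every permutation, so the proof of (19) applies to the stated loss. ∎

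## References

Arora, S., Ge, R., Halpern, Y., Mimno, D., Moitra, A., Sontag, D., Wu, Y. and Zhu, M. (2013), 'A practical algorithm for topic modeling with provable guarantees', *International Conference on Machine Learning*, 280–288.

Battaglia, L., Christensen, T., Hansen, S. and Sacher, S. (2024), 'Inference for regression with variables generated by AI or machine learning', arXiv:2402.15585.

Bing, X., Bunea, F. and Wegkamp, M. (2020), 'A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics', *Bernoulli* **26**, 1765–1796.

Bing, X., Bunea, F. and Wegkamp, M. (2022), 'Inference in latent factor regression with clusterable features', *Bernoulli* **28**; arXiv:1905.12696.

Blei, D. M. and McAuliffe, J. D. (2007), 'Supervised topic models', *Advances in Neural Information Processing Systems*, 121–128.

Canen, N. and Enamorado, T. (2026), 'When predictions become regressors: a split-sample correction for biases in downstream inference', arXiv:2608.02909.

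Gillis, N. and Vavasis, S. A. (2014), 'Fast and robust recursive algorithms for separable nonnegative matrix factorization', *IEEE Transactions on Pattern Analysis and Machine Intelligence* **36**, 698–714.

Hofmann, T. (1999), 'Probabilistic latent semantic indexing', *Proceedings of ACM SIGIR*, 50–57.

Ingster, Y. I. and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Jain, P., Tewari, A. and Kar, P. (2014), 'On iterative hard thresholding methods for high-dimensional M-estimation', *Advances in Neural Information Processing Systems*.

Jiang, Z. (2026), 'Moment-based inference for regression with latent Dirichlet covariates', arXiv:2605.30718.

Ke, Z. T. and Wang, J. (2024), 'Entry-wise eigenvector analysis and improved rates for topic modeling on short documents', *Mathematics* **12**, 1682.

Ke, Z. T. and Wang, M. (2017), 'A new SVD approach to optimal topic estimation', arXiv:1704.07016.

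Koltchinskii, V. and Li, M. (2023), 'Functional estimation in high-dimensional and infinite-dimensional models', arXiv:2310.16129.

Massart, P. (2007), *Concentration Inequalities and Model Selection*, Lecture Notes in Mathematics 1896, Springer.

Nemirovski, A. (2000), 'Topics in non-parametric statistics', in *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738, Springer.

Shi, P., Zhou, Y. and Zhang, A. R. (2022), 'High-dimensional log-error-in-variable regression with applications to microbial compositional data analysis', *Biometrika* **109**, 405–420.

Tropp, J. A. (2012), 'User-friendly tail bounds for sums of random matrices', *Foundations of Computational Mathematics* **12**, 389–434.

Wang, Y. and Zhu, J. (2014), 'Spectral methods for supervised topic models', *Advances in Neural Information Processing Systems*.

Wu, R., Zhang, L. and Cai, T. T., 'Supervised topic modeling: optimal estimation and statistical inference', manuscript.
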